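\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{d_{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wk}[1]{{:}#1{:}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Detection of a Hermite component in fractional Brownian motion:\\ critical exponents and the role of the wavelet variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X=B+\eps Z$, where $B$ is a fractional Brownian motion and $Z$ is an independent Hermite process of order $q\ge2$, both of index $H\in(1/2,1)$. We prove that the smallest amplitude $\eps$ at which $N$ equally spaced observations distinguish $X$ from the fractional Brownian motion with the same covariance is $N^{-\kappa}$. Here $\kappa=\max(\frac16,\frac14-\frac{1-H}{q})$ for even $q$ and $\kappa=\max(\frac18,\frac14-\frac{1-H}{q})$ for odd $q$. This order is exact, except for $(q,H)=(3,5/8)$, where a logarithmic gap remains. Suppose that the second term of the maximum is strictly the larger, as it is for all $q\ge5$ and for the Rosenblatt process with $H>5/6$. Then the whole sample approaches its Gaussian counterpart in total variation if and only if its wavelet variation satisfies a central limit theorem. In this regime, at the critical amplitude, the likelihood ratio converges to that of a Rosenblatt signal observed in Brownian noise.
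\end{abstract}

\section{Introduction}

A stochastic process is self-similar with index $H$ when speeding up time by a factor $c$ has the same effect on its law as multiplying its values by $c^H$. Such processes are used to model network traffic, river flows and many other data with long memory; see the books \cite{Beran} and \cite{PT}. The basic example with stationary increments is the fractional Brownian motion (fBm). The basic non-Gaussian examples are the Hermite processes of order $q\ge2$ and index $H\in(1/2,1)$, which arise in the noncentral limit theorem of \cite{DM} and \cite{Taqqu}. The one of order two is the Rosenblatt process. They all have the covariance of the fBm.

The difference between these models shows up when $H$ is estimated. Call a {\it filter} a nonzero step function $\psi$, supported in a bounded interval of $[0,\infty)$, which jumps only at integers and satisfies $\int\psi=0$. The wavelet coefficients of a process $X$ with $X_0=0$ are
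\[
d_i=\int\psi(x-i)\,dX_x,\qquad 0\le i<n,
\]
where $n=N-O(1)$ is the number of them that can be computed from $X_1,\dots,X_N$. As a linear combination of the observations, $d_i$ has at least two vanishing moments. The wavelet variation is
\begin{equation}\label{VN}
V_N(u)=\frac1{s_\psi\sqrt N}\sum_{0\le i<un}\big(d_i^2-\E d_i^2\big),\qquad u\in[0,1],
\end{equation}
with a constant $s_\psi$ given in Section \ref{SecWav}. For the fBm, $V_N(1)$ is asymptotically normal, and the usual wavelet inference on $H$ rests on this fact (see \cite{Flandrin}, \cite{Bardet}). Bardet and Tudor \cite{BT} showed that the wavelet variation of the Rosenblatt process has larger fluctuations and a Rosenblatt limit, whatever the number of vanishing moments. Results of the same kind for increments, discrete filters and higher orders are in \cite{TV}, \cite{CTV1}, \cite{CTV2} and \cite{CRTT}. More recently, normality was recovered in \cite{AT} and \cite{LT} by keeping only a sparse set of coefficients.

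These works treat one statistic at a time, and two questions lie behind them. How much non-Gaussianity can a self-similar sample contain before the Gaussian theory ceases to apply? And is the failure of the central limit theorem for $V_N$ the first symptom, or does some other function of the data react earlier? We answer both for the process
\begin{equation}\label{model}
X=B+\eps Z,\qquad \eps=\eps_N\in(0,1],
\end{equation}
where $B$ is a fBm and $Z$ an independent Hermite process of order $q\ge2$, with the same index $H\in(1/2,1)$ and the same variance. This process is $H$-self-similar with stationary increments, and it has the covariance of the fBm $\sqrt{1+\eps^2}\,B$. Let $P_N$ be the law of $(X_1,\dots,X_N)$ and $Q_N$ the corresponding law for this fBm. The smallest sum of the two error probabilities of a test between them is $1-\TV(P_N,Q_N)$, where $\TV$ is the total variation distance. By self-similarity the sampling step plays no role. Throughout the paper,
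\[
\beta=2-2H,\qquad \alpha=\frac{\beta}{q},\qquad t_N=\eps^2N^{\frac12-\alpha},\qquad
\Delta_N=\begin{cases}\eps^3\sqrt N+t_N^2&\text{if $q$ is even},\\ \eps^4\sqrt N+t_N^2&\text{if $q$ is odd}.\end{cases}
\]

Our main result (Theorems \ref{ThUp} and \ref{ThMain}) is that $\TV(P_N,Q_N)\le C\Delta_N$, with an extra factor $\log N$ if $(q,H)=(3,5/8)$, and that $\TV(P_N,Q_N)\to1$ when $\Delta_N\to\infty$. The critical amplitude is thus $N^{-\kappa}$, with
\begin{equation}\label{kappa}
\kappa=\max\Big(\frac16,\frac14-\frac{1-H}q\Big)\ \text{ for even }q,\qquad
\kappa=\max\Big(\frac18,\frac14-\frac{1-H}q\Big)\ \text{ for odd }q.
\end{equation}
It is attained by one explicit statistic which involves neither $q$, $H$ nor the scale. The exponents $1/6$ and $1/8$ are those of skewness and kurtosis tests. The other exponent comes from the Rosenblatt term of the wavelet variation. It is strictly the larger when $\alpha<1/6$ for even $q$ and when $\alpha<1/4$ for odd $q$, that is, when
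\begin{equation}\tag{LR}
q=2,\ H>\tfrac56;\qquad\text{or}\quad q=3,\ H>\tfrac58;\qquad\text{or}\quad q=4,\ H>\tfrac23;\qquad\text{or}\quad q\ge5 .
\end{equation}
{\em Under {\rm (LR)}, the central limit theorem for the single number $V_N(1)$ is equivalent to $\TV(P_N,Q_N)\to0$.} In other words, as long as the wavelet variation behaves as for a fBm, so does every statistic. Still under (LR), if $t_N\to t\in(0,\infty)$, the testing problem converges to that of detecting a Rosenblatt process of index $1-\alpha$ added to a Brownian motion (Theorem \ref{ThLR}). Tests based on $V_N$ then come arbitrarily close to the optimal error.

Moment and bispectrum tests of Gaussianity are classical (\cite{Hinich}, \cite{LV}), and partial sums of squared increments are used for the fBm in \cite{Bibinger}. A Brownian plus Rosenblatt limit for a quadratic variation appears, in another model, in \cite{Assaad}. The difficult part here is to show that no test does better, and we know of no earlier result of this kind for (\ref{model}). The total variation estimates on Wiener chaos in \cite{NP15} and \cite{NNP} concern a fixed dimension, and even the existence of a density for a Hermite sample is recent \cite{LNNT}. The second moment method does not apply directly, since the $\chi^2$ divergence of $P_N$ from $Q_N$ is infinite.

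We proceed by revealing the noise that drives $Z$ from the large scales to the small ones. At each scale, the part not yet revealed is replaced by a Gaussian vector with the same conditional covariance, and It\^o's formula measures the cost. For odd $q$ we add a correction of Cornish--Fisher type. Following conditional means and covariances along a filtration is the idea of stochastic localization \cite{Eldan}, used for normal approximation in \cite{EMZ}. The recursion for conditional cumulants is found in \cite{LRV} and \cite{FGR}, and white noise decompositions by scale are standard for cascades \cite{BM}.

Two points are not settled. For $(q,H)=(3,5/8)$ we only locate the critical amplitude between $N^{-1/8}(\log N)^{-1/4}$ and $N^{-1/8}$. Outside (LR) we do not identify the limit of the likelihood ratio.

Section \ref{Prem} collects preliminaries. Section \ref{SecUp} bounds the total variation distance. In Section \ref{SecWav} we study the wavelet statistics and obtain the critical exponent. Section \ref{SecLR} treats the likelihood ratio, and Section \ref{Appli} gives the statistical consequences.

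\section{Preliminaries}\label{Prem}

We write $a\lesssim b$ when $a\le Cb$ with a constant that may depend on $q$, $H$ and fixed quantities such as a moment order or a filter, but not on $N\ge2$, $\eps$ or the scales. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$.

\subsection{Multiple Wiener--It\^o integrals and the Hermite process}

We refer to \cite{Nualart} for the multiple integrals $I_k$, their product formula, the Malliavin derivative $D$ and the Clark--Ocone formula. Wick products are written between colons. We need two further facts. A nonzero element of a chaos of order at least two has a strictly positive fourth cumulant \cite{NuPe}. If $F\neq0$ belongs to the sum of the chaoses of order at most $k$, then
\begin{equation}\label{CW}
P\big(|F|\le x\|F\|_2\big)\le Ck\,x^{1/k},\qquad x>0
\end{equation}
(see \cite{CW}, and \cite{NNP} for the passage to infinitely many variables).

For $0<b<1$ put $\langle\phi,\phi'\rangle_b=\iint\phi(x)\phi'(x')|x-x'|^{-b}dx\,dx'$, and write $X(\phi)=\int\phi\,dX$. Let $(e_x)_{x\in\R}$ be nonnegative functions on a space carrying a white noise, with $\int e_xe_{x'}=|x-x'|^{-\alpha}$. The Hermite process is
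\[
Z(\phi)=\frac1{\sqrt{q!}}\,I_q\Big(\int\phi(x)\,e_x^{\otimes q}\,dx\Big).
\]
The usual choice is $e_x(y)=c(x-y)_+^{-(1+\alpha)/2}$, but the law does not depend on the choice. Indeed, by dominated convergence, $\sqrt{q!}\,Z(\phi)$ is the $L^2$ limit as $\delta\to0$ of $\int\phi\,\wk{\xi_\delta^q}$, where $\xi_\delta(x)=I_1(\delta^{-1}\int_x^{x+\delta}e_z\,dz)$ is a Gaussian process with prescribed covariance. We have $\E Z(\phi)Z(\phi')=\langle\phi,\phi'\rangle_\beta$, and we normalize $B$ in the same way. We also set
\begin{equation}\label{Ros}
R_u=I_2\Big(\int_0^ue_x^{\otimes2}\,dx\Big),
\end{equation}
which is a Rosenblatt process of index $1-\alpha$.

From now on the white noise $\mathcal W$ lives on $\R\times(0,\infty)$ and
\[
e_x(y,r)=r^{-1-\alpha/2}\,\theta\big((x-y)/r\big).
\]
Here $\theta\ge0$ is smooth, even, supported in $[-\frac12,\frac12]$, and normalized so that $\int_0^\infty(\theta*\theta)(x/r)\,r^{-1-\alpha}dr=|x|^{-\alpha}$. Let $\cF_L$ be generated by the noise on $\{r>L\}$, and put
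\[
m_L(x)=I_1(e_x1_{\{r>L\}}),\qquad c_L(x)=\int_0^L(\theta*\theta)(x/r)\,r^{-1-\alpha}\,dr .
\]
The function $c_L$ is the covariance of the scales below $L$. It vanishes for $|x|\ge L$ and satisfies $|c_L^{(k)}(x)|\lesssim|x|^{-\alpha-k}$. For all $y$ and $L$, the process $x\mapsto L^{\alpha/2}m_L(y+Lx)$ has the law of $m_1$, which is smooth, stationary and Gaussian. Its $C^1$ norm on a fixed interval therefore has moments of all orders, independent of $y$ and $L$.

\subsection{Tensors on the space of observations}

Let $E_N$ be the space of functions on $[0,N)$ that are constant on each {\it cell} $[k-1,k)$, with the inner product $\langle\cdot,\cdot\rangle_\beta$. The sample is equivalent to the linear form $\phi\mapsto X(\phi)$ on $E_N$. In a fixed orthonormal basis $(\phi_k)$, $B$ becomes a standard Gaussian vector and $Z$ a centered vector $Y$ with covariance $\Id$. Hence $P_N$ is the mixture $\E\,\cN(\eps Y,\Id)$ and $Q_N=\cN(0,(1+\eps^2)\Id)$.

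A {\it tensor} of order $j$ is a $j$-linear form on $E_N$. An integrable kernel on $[0,N]^j$ defines one by integration. The Euclidean norm $|A|$, matrix products and the operator norm $\|A\|_{\op}$ are computed in the basis $(\phi_k)$. If $A$ has order three and $g\in\R^N$, then $A(g)$ is the matrix obtained by contracting the last index with $g$. We say that $A$ is {\it supported} in a set $U$ if it vanishes whenever one argument is the indicator of a cell that does not meet $U$. Sets are {\it separated} if no cell meets two of them.

If $\phi$ takes the value $a_k$ on the $k$th cell, put $\hat\phi(\lambda)=\sum a_ke^{ik\lambda}$. Then $\langle\phi,\phi\rangle_b=\frac1{2\pi}\int_{-\pi}^\pi|\hat\phi|^2f_b$, where
\begin{equation}\label{fb}
f_b(\lambda)=2\Gamma(1-b)\sin\frac{\pi b}2\;|1-e^{i\lambda}|^2\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{b-3}\asymp|\lambda|^{b-1}\qquad\text{on }[-\pi,\pi].
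\end{equation}
For a linear form $v$, let $v_k$ be its value on the indicator of the $k$th cell, with $v_k=0$ for $k\notin\{1,\dots,N\}$. Define the Hilbert norm
\[
[v]^2=\sum_{h\ge1}h^{\beta-2}\sum_{k\in\mathbb Z}(v_{k+h}-v_k)^2,
\]
and denote its tensor powers by $[A]$ as well.

\begin{lemma}\label{LemT}
For tensors of bounded order the following hold.
\begin{enumerate}
\item[(a)] $|A|\lesssim[A]$. For matrices, $[AA']\lesssim[A][A']$. If $A$ has order three and $g$ is standard Gaussian, then $\|[A(g)]\|_p\lesssim[A]$.
\item[(b)] If the $A_i$ are supported in separated sets, then $[\sum A_i]^2\lesssim\sum[A_i]^2$ and, for matrices, $\|\sum A_i\|_{\op}\lesssim\max[A_i]$.
\item[(c)] Let $w$ be a kernel of order $j$ that vanishes outside a box with sides at most $\ell$. Suppose that $|\partial^\nu w|\le M\ell^{-|\nu|}$ in the box for all $\nu\in\{0,1\}^j$. Then $[w]\lesssim M\min(\ell,\ell^{\beta/2})^j$.
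\item[(d)] Let $0\le b<1$ with $\beta-b<1/2$, and let $U\subset[0,N]$ be an interval of length at most $u$. Suppose that $w$ vanishes outside $U^2$ and that $|\partial^\nu w(x,x')|\le M|x-x'|^{-b-|\nu|}$ in $U^2$ for $\nu\in\{0,1\}^2$. Then $[w]\lesssim M\min(u^{2-b},u^{1/2})$. If moreover $w=0$ for $|x-x'|\le\ell_0$, where $\ell_0\ge1$, then $[w]\lesssim Mu^{1/2}\ell_0^{\beta-b-1/2}$.
\end{enumerate}
\end{lemma}
\pf (a) With $\hat v(\lambda)=\sum v_ke^{ik\lambda}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
|v|^2\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat v|^2}{f_\beta}.
\end{equation}
Keeping the terms $h\le\pi/|\lambda|$, we see that $\sum_hh^{\beta-2}|1-e^{ih\lambda}|^2\gtrsim|\lambda|^{1-\beta}\asymp1/f_\beta$. Thus $|v|\lesssim[v]$, and this can be applied in each index separately. In particular $\sum_k[A(\dots,\phi_k)]^2\lesssim[A]^2$. The last two claims follow from this, by the Cauchy--Schwarz inequality and by the equivalence of Gaussian moments.

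(b) For linear forms, at most two summands contribute to each $v_{k+h}-v_k$. So the summation map, defined on the orthogonal sum of the spaces of forms with the given supports, has norm at most $\sqrt2$. Apply its tensor powers to the block diagonal tensor $\oplus A_i$, and use (a).

(c) Let $v(\phi)=\int_J\phi$, where $J$ is an interval of length at most $\ell$. If $\ell\le1$, then $\sum v_k^2\le\ell^2$, so $[v]\lesssim\ell$. If $\ell\ge1$, then $\sum_k(v_{k+h}-v_k)^2\le2\min(h,\ell)$, so $[v]^2\lesssim\ell^\beta$. By the fundamental theorem of calculus, $w$ is an integral of indicators of boxes against a signed measure of total mass $\lesssim M$.

(d) Cut the complement of the diagonal into dyadic squares whose side $\ell$ is comparable to their distance from the diagonal. Only sides $\ell\lesssim u$ occur in $U^2$, with $O(u/\ell)$ squares each, and (c) applies on each square with a constant $\lesssim M\ell^{-b}$. For $\ell\ge1$ the squares form boundedly many families with separated supports, so by (b) they contribute $\lesssim Mu^{1/2}\ell^{\beta-b-1/2}$. For $\ell<1$ we first add the squares above each cell by the triangle inequality and then use (b). They contribute $\lesssim M\min(u,u^{1/2})\ell^{1-b}$. It remains to sum over $\ell$, with $\ell\gtrsim\ell_0$ in the last case. \qed

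\begin{lemma}\label{LemI}
Let $p\ge2$, $L>0$ and $\bar L=\max(L,1)$. Let $A(y)$ be random tensors supported in $[y-4L,y+4L]$, with $\|[A(y)]\|_p\le M$. If $U$ is an interval of length at most $u$ and $\bar A=\int_UA(y)dy$, then
\[
\big\|[\bar A]\big\|_p\lesssim M\big(u\min(u,\bar L)\big)^{1/2}\qquad\text{and, for matrices,}\qquad\big\|\,\|\bar A\|_{\op}\big\|_p\lesssim M\bar L\,(1+u/\bar L)^{1/p}.
\]
\end{lemma}
\pf Cut $U$ into at most $\lceil u/\bar L\rceil$ consecutive pieces of length $\bar L$, the last one possibly shorter. The integral over a piece has $L^p$ norm at most $M\min(u,\bar L)$. These integrals form boundedly many families with separated supports. Apply Lemma \ref{LemT}(b), with Minkowski's inequality in $L^{p/2}$ for the first bound and $\max_i x_i^p\le\sum_i x_i^p$ for the second. \qed

\section{Gaussian approximation of the whole sample}\label{SecUp}

\subsection{A presentation using conditional cumulants}

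Let $K^1_L$, $K^2_L$, $K^3_L$ be the conditional mean, covariance and third cumulant tensor of $Y$ given $\cF_L$. As $L\to\infty$ they tend to $0$, $\Id$ and $\E Y^{\otimes3}$. As $L\to0$ they tend to $Y$, $0$ and $0$. Put $\nu_i=\binom qi^2i!/q!$. Splitting $e_x$ into its parts on $\{r>L\}$ and $\{r\le L\}$ gives the kernels
\begin{equation}\label{K12}
K^1_L(x)=\frac{\wk{m_L(x)^q}}{\sqrt{q!}},\qquad
K^2_L(x,x')=\sum_{i=1}^q\nu_i\,c_L(x-x')^i\;\wk{m_L(x)^{q-i}}\;\wk{m_L(x')^{q-i}} .
\end{equation}

We let $L$ decrease, and we measure drifts per unit decrease of $L$. Each $K^j$ is a polynomial in the conditional moments, and hence a continuous semimartingale. Write its martingale part as $\iint k^j(y,L)\,\mathcal W(dy,dL)$, and set
\[
\Pi^{ij}_L=\int_\R k^i(y,L)\otimes k^j(y,L)\,dy .
\]
Let $\widetilde\Pi_L$ be the symmetrization of $\Pi_L^{12}$. In every direction of $\R^N$, the conditional moments $K^1$, $K^2+(K^1)^2$ and $K^3+3K^1K^2+(K^1)^3$ are martingales. By It\^o's formula,
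\begin{equation}\label{drift}
\text{the drifts of $K^1$, $K^2$, $K^3$ are $0$, $-\Pi^{11}$, $-3\widetilde\Pi$.}
\end{equation}

Put $\hat L=\min(L,N)$. Define $a_j(L)=L^{jH}$ for $L\le1$ and, for $L\ge1$,
\[
a_1(L)=1,\qquad a_2(L)=\hat L^{1/2}L^{-\alpha},\qquad a_3(L)=\hat L^{1/2}L^{-\alpha/2}.
\]
Finally let $b_{ij}(L)=L^{-2}a_i(L)a_j(L)\sqrt{(N+L)(1+L)}$. Since $H>1/2$, we have $\int_0^1b_{ij}\lesssim\sqrt N$. For $L\ge1$, the inequality $(N+L)\hat L\le2NL$ gives
\begin{equation}\label{bij}
\begin{gathered}
b_{12}\lesssim\sqrt N\,L^{-1-\alpha},\qquad b_{13}\lesssim\sqrt N\,L^{-1-\alpha/2},\\
b_{22}\lesssim\sqrt{N\hat L}\,L^{-1-2\alpha},\qquad b_{23}\lesssim\sqrt{N\hat L}\,L^{-1-3\alpha/2},\qquad b_{33}\lesssim\sqrt{N\hat L}\,L^{-1-\alpha}.
\end{gathered}
\end{equation}

\begin{lemma}\label{LemK}
For $j\le3$, the tensor $k^j(y,L)$ is supported in $[y-4L,y+4L]$, and $\|[k^j(y,L)]\|_p\lesssim a_j(L)/L$ for all $p\ge2$. Consequently $\|[\Pi^{ij}_L]\|_p\lesssim b_{ij}(L)$.
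\end{lemma}
\pf The last claim follows from the first and Lemma \ref{LemI}, because only $y\in[-4L,N+4L]$ contributes.

The Wick power $\wk{m_L(x)^k}$ is a martingale with integrand $k\,e_x(y,L)\,\wk{m_L(x)^{k-1}}$. So $k^1$ and $k^2$ are obtained from (\ref{K12}) by the Leibniz rule, and they are supported within distance $3L/2$ of $y$. Below, $\zeta$ denotes a random variable whose moments are bounded uniformly in $y$ and $L$. The kernel of $k^1$ satisfies Lemma \ref{LemT}(c) with $\ell=L$ and $M=\zeta L^{-1-\beta/2}$. This gives the case $j=1$.

The term $i=q$ in (\ref{K12}) is deterministic and does not contribute to $k^2$. A term $i\le q-1$ contributes a kernel that vanishes for $|x-x'|>L$ and is otherwise bounded by
\[
\zeta L^{-1-(q-i)\alpha}|x-x'|^{-i\alpha}\le\zeta L^{-1-\alpha}|x-x'|^{-(\beta-\alpha)} .
\]
Each derivative costs at most a factor $C/|x-x'|$. Lemma \ref{LemT}(d) applies with $b=\beta-\alpha$ and $u=3\hat L$, since $\alpha<1/2$. This gives the case $j=2$.

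We now know that $\int_0^\infty\widetilde\Pi_rdr$ converges in $L^2$. It lies in a finite sum of chaoses. By (\ref{drift}) and the Clark--Ocone formula,
\begin{equation}\label{K3}
K^3_L=3\,\E\Big[\int_0^L\widetilde\Pi_r\,dr\,\Big|\,\cF_L\Big],\qquad
k^3(y,L)=3\,\E\Big[\int_0^LD_{y,L}\widetilde\Pi_r\,dr\,\Big|\,\cF_L\Big].
\end{equation}
Let $r<L$ and $j\le2$. Applying $D_{y,L}$ to $k^j(y',r)$ lowers one Wick power of $m_r$ and inserts $e_x(y,L)$. This replaces a factor of size $r^{-\alpha/2}$ by one of size $L^{-1-\alpha/2}$, which is also smooth on the scale $r$. The preceding argument therefore gives
\[
\big\|[D_{y,L}k^j(y',r)]\big\|_p\lesssim L^{-1}(r/L)^{\alpha/2}\,a_j(r)/r .
\]
This derivative vanishes unless $|y-y'|\le2L$, which proves the claim on the support of $k^3$. By Lemma \ref{LemI} with $u\lesssim\min(L,N+r)$,
\[
\big\|[D_{y,L}\widetilde\Pi_r]\big\|_p\lesssim L^{-1}(r/L)^{\alpha/2}\times
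\begin{cases}L\,r^{3H-2}&\text{if }r\le L\le1,\\ \hat L^{1/2}r^{3H-2}&\text{if }r\le1\le L,\\ \hat L^{1/2}r^{-1-\alpha}&\text{if }1\le r\le L.\end{cases}
\]
In the last case we used $\min(L,N+r)\,\hat r\le2\hat Lr$. Integration in $r$ gives the case $j=3$. \qed

\subsection{A bound valid for every order}

Fix a measurable function $f$ on $\R^N$ with $|f|\le1$, and let $F(\mu,\Sigma)=\int f\,d\cN(\mu,\Sigma)$. Write $\nabla$ for the gradient in $\mu$. For $\Sigma\ge\frac12\Id$,
\begin{equation}\label{heat}
\partial_\Sigma F=\tfrac12\nabla^2F,\qquad|\nabla^kF|\le2^{k/2}\sqrt{k!}.
\end{equation}
To check the bound, write $F=\E\tilde f(\mu+G/\sqrt2)$ with $G$ standard Gaussian and $|\tilde f|\le1$. For a symmetric tensor $A$ we have $\langle\nabla^kF,A\rangle=2^{k/2}\E[\tilde f(\mu+G/\sqrt2)\langle A,\wk{G^{\otimes k}}\rangle]$, and $\|\langle A,\wk{G^{\otimes k}}\rangle\|_2=\sqrt{k!}\,|A|$. The constants do not depend on the dimension. In particular, for $\Sigma,\Sigma'\ge\frac12\Id$,
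\begin{equation}\label{GG}
\TV\big(\cN(\mu,\Sigma),\cN(\mu',\Sigma')\big)\lesssim|\mu-\mu'|+|\Sigma-\Sigma'| .
\end{equation}

Suppose that $\mu_L$ is a martingale with integrand $\mu^*(y)$, and that $\Sigma_L\ge\frac12\Id$ is a semimartingale with integrand $\Sigma^*(y)$ and drift $\dot\Sigma$. By It\^o's formula and (\ref{heat}), the drift of $F(\mu_L,\Sigma_L)$ is
\begin{equation}\label{Ito}
\frac12\Big\langle\nabla^2F,\dot\Sigma+\int\mu^*\otimes\mu^*dy\Big\rangle
+\frac12\Big\langle\nabla^3F,\int\mu^*\otimes\Sigma^*dy\Big\rangle
+\frac18\Big\langle\nabla^4F,\int\Sigma^*\otimes\Sigma^*dy\Big\rangle .
\end{equation}
In both applications below, the stochastic integrals are square integrable on compact sets of scales. We pass to the endpoints by bounded convergence.

Let $P_N^L=\E\,\cN(\eps K^1_L,\Id+\eps^2K^2_L)$. These mixtures lead from $P_N^0=P_N$ to $P_N^\infty=Q_N$.

\begin{prop}\label{PrEven}
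For all $q\ge2$ and $L\in(0,\infty]$,
\[
\TV(P_N,P^L_N)\lesssim\eps^3\sqrt N+\eps^4\int_0^Lb_{22}(r)\,dr .
\]
\end{prop}
\pf Take $\mu=\eps K^1$ and $\Sigma=\Id+\eps^2K^2$. The first term of (\ref{Ito}) vanishes by (\ref{drift}). The other two are $\frac12\eps^3\langle\nabla^3F,\Pi^{12}\rangle$ and $\frac18\eps^4\langle\nabla^4F,\Pi^{22}\rangle$. We conclude by (\ref{heat}), Lemma \ref{LemK} and $\int_0^\infty b_{12}\lesssim\sqrt N$. \qed

\subsection{The case of odd order}

For odd $q$ the vector $Y$ is symmetric, so the term $\eps^3\sqrt N$ should not be needed. The conditional laws of $Y$ are skewed, however, and we have to give the interpolating laws a matching skewness.

\begin{prop}\label{PrOdd}
Let $q$ be odd and $\eps t_N\le1$. For all $L\in[1,\infty]$,
\[
\TV(P_N,P^L_N)\lesssim\eps^4\int_0^Lb_{22}(r)\,dr+\eps^4\sqrt N+\eps^5N^{1-3\alpha/2}+\eps^6N^{1-\alpha}+\eps^3\sqrt N\,L^{-\alpha/2}.
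\]
\end{prop}
\pf Here $\alpha<1/3$. Let $g$ be a standard Gaussian vector independent of $\mathcal W$, which we add to the filtration. At each scale define
\[
T=\tfrac23\eps^3K^3(g),\qquad\Xi=\tfrac12\Id+T,\qquad\mu=\eps K^1+\tfrac12g,\qquad\Sigma=\tfrac12\Id+\eps^2K^2+\Xi^2 .
\]

{\it Step 1: the operator norm.} We use (\ref{K3}), Jensen's inequality, Lemma \ref{LemT}(a) and the second bound of Lemma \ref{LemI}. Since $\alpha<3/8$, they give, at every scale,
\begin{equation}\label{opK}
\big\|\,\|K^3(g)\|_{\op}\big\|_8\lesssim\int_0^1r^{3H-2}N^{1/8}dr+\int_1^\infty r^{-1-\alpha}\,\hat r^{1/2}(N/\hat r)^{1/8}dr\lesssim N^{1/2-\alpha}.
\end{equation}
Hence $\|T\|_{\op}$ and $\|\Xi\|_{\op}$ are bounded in $L^8$.

{\it Step 2: the endpoints.} If $T$ is replaced by $0$, the average of $\cN(\mu,\Sigma)$ over $g$ is $\cN(\eps K^1,\Id+\eps^2K^2)$. At scale $0$ we have $T=0$, and the mixture is $P_N$. By (\ref{GG}), the mixture at scale $L$ is within $C\,\E|T+T^2|\lesssim\eps^3\big\||K^3_L|\big\|_2$ of $P_N^L$. Since $K^3_\infty=0$, the It\^o isometry and (\ref{drift}) give
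\[
\big\||K^3_L|\big\|_2\lesssim\Big(\int_L^\infty(N+r)\frac{a_3(r)^2}{r^2}dr\Big)^{1/2}+\int_L^\infty b_{12}(r)dr\lesssim\sqrt N\,L^{-\alpha/2}.
\]

{\it Step 3: the small terms of the drift.} The matrix $T$ has integrand $\tau(y)=\frac23\eps^3k^3(y,\cdot)(g)$ and drift $\dot T=-2\eps^3\widetilde\Pi(g)$. Thus $\mu^*=\eps k^1$ and
\[
\Sigma^*=\eps^2k^2+\Xi\tau+\tau\Xi,\qquad\dot\Sigma+\int\mu^*\otimes\mu^*dy=\dot T+T\dot T+\dot TT+\int\tau^2dy .
\]
The matrix $\Xi$ does not depend on $y$. It can be taken out of the integrals in (\ref{Ito}) at the cost of a factor $\|\Xi\|_{\op}$ for each occurrence. By Lemmas \ref{LemT}(a), \ref{LemI} and \ref{LemK}, the terms of (\ref{Ito}) that contain $\tau$ have expectation $O(\eps^4b_{13}+\eps^5b_{23}+\eps^6b_{33})$. The term with $k^2\otimes k^2$ gives $O(\eps^4b_{22})$. By (\ref{opK}), the term with $T\dot T+\dot TT$ gives $O(\eps^6N^{1/2-\alpha}b_{12})$.

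{\it Step 4: the cancellation.} What remains of (\ref{Ito}) is
\[
-\eps^3\big\langle\nabla^2F,\widetilde\Pi(g)\big\rangle+\tfrac12\eps^3\big\langle\nabla^3F,\widetilde\Pi\big\rangle .
\]
We integrate the first term by parts in $g$. The derivative through $\mu$ gives $-\frac12\eps^3\langle\nabla^3F,\widetilde\Pi\rangle$, which cancels the second term. Since $\partial_{g_k}\Sigma=\frac23\eps^3(\Xi K^3(\phi_k)+K^3(\phi_k)\Xi)$, the derivative through $\Sigma$ is at most
\[
C\eps^6\,\|\Xi\|_{\op}\,\Big|\sum_k\widetilde\Pi(\phi_k)\otimes K^3(\phi_k)\Big|\le C\eps^6\,\|\Xi\|_{\op}\,|\widetilde\Pi|\,\sup_{|v|=1}|K^3(v)| .
\]
As $K^3$ is symmetric, $|K^3(v)|^2=\E_g|K^3(g)v|^2\le\E_g\|K^3(g)\|_{\op}^2$ for $|v|=1$. By (\ref{opK}), the expectation is again $O(\eps^6N^{1/2-\alpha}b_{12})$.

Finally, (\ref{bij}) and $\alpha<1/3$ show that $\int_0^\infty(b_{12}+b_{13})\lesssim\sqrt N$, $\int_0^\infty b_{23}\lesssim N^{1-3\alpha/2}$ and $\int_0^\infty b_{33}\lesssim N^{1-\alpha}$. Integrating the drift over $(0,L)$ ends the proof. \qed

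\begin{theorem}\label{ThUp}
Let $q\ge2$ and $H\in(1/2,1)$. There is a constant $C=C(q,H)$ such that, for all $N\ge2$ and $\eps\in(0,1]$,
\[
\TV(P_N,Q_N)\le C\Delta_N\quad\text{if }(q,H)\ne(3,\tfrac58),\qquad\TV(P_N,Q_N)\le C\Delta_N\log N\quad\text{if }(q,H)=(3,\tfrac58).
\]
\end{theorem}
\pf We may assume $\Delta_N\le1$, and we take $L=\infty$. By (\ref{bij}), $\int_0^\infty b_{22}\lesssim\sqrt N+N^{1-2\alpha}$, with an extra factor $\log N$ when $\alpha=1/4$. For even $q$ we apply Proposition \ref{PrEven}. The logarithm is harmless there, because $\eps\le N^{-1/6}$ implies $\eps\log N\lesssim1$. For odd $q$, the value $\alpha=1/4$ occurs only at $(3,\frac58)$. We apply Proposition \ref{PrOdd} together with
\begin{equation}\label{interp}
\eps^6N^{1-\alpha}=\eps^4\sqrt N\,t_N,\qquad\eps^5N^{1-3\alpha/2}=\big(\eps^4\sqrt N\big)^{1/2}t_N^{3/2}.
\end{equation}
These two quantities are at most $\Delta_N^{3/2}$ and $\Delta_N^{5/4}$. \qed

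\section{The wavelet statistics}\label{SecWav}

\subsection{Chaos expansion of the wavelet variation}

For a filter $\psi$ let $\rho(h)=\langle\psi,\psi(\cdot-h)\rangle_\beta$. Since $\int\psi=0$, we have $\rho(h)=O(|h|^{2H-4})$. Put
\[
s_\psi^2=2\sum_{h\in\mathbb Z}\rho(h)^2,\qquad\gamma_\psi=\frac{q\,\langle\psi,\psi\rangle_{\beta-\alpha}}{s_\psi}>0 .
\]
The next statement adapts the expansions of \cite{BT} and \cite{CTV2} to our model.

\begin{prop}\label{PrV}
For $X$ given by (\ref{model}) and each $u\in[0,1]$,
\[
V_N(u)=W^N_u+\gamma_\psi\,t_N\big(R^N_u+o_P(1)\big)+O_P(\eps).
\]
Here $W^N$ and $R^N$ are independent, $R^N$ has the law of the process (\ref{Ros}), and the finite dimensional distributions of $W^N$ converge to those of a standard Brownian motion $W$.
\end{prop}
\pf Write $d_i=\eta_i+\eps z_i$, where $\eta_i$ and $z_i$ are the coefficients of $B$ and $Z$. The squares $\eta_i^2$ give $W^N$, which converges by the Breuer--Major theorem \cite{BrMa} because $\sum\rho(h)^2<\infty$. The sum of the $\eta_iz_i$ has variance at most $N\sum\rho(h)^2$, which gives the term $O_P(\eps)$. By the product formula,
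\[
z_i^2-\E z_i^2=\sum_{k=1}^q\nu_{q-k}\,I_{2k}\Big(\iint e_{x+i}^{\otimes k}\otimes e_{x'+i}^{\otimes k}\,\sigma_k(dx,dx')\Big),\qquad\sigma_k=\frac{\psi(x)\psi(x')}{|x-x'|^{(q-k)\alpha}}\,dx\,dx' .
\]
The measures $\sigma_k$ are finite and compactly supported, and $\nu_{q-1}=q$. The terms $k\ge2$ have covariance $O(h^{-4\alpha})$ at lag $h$. Subtracting $q\langle\psi,\psi\rangle_{\beta-\alpha}(R_{i+1}-R_i)$ from the term $k=1$ replaces $\sigma_1$ by a measure of total mass zero, so the difference has covariance $O(h^{-2\alpha-1})$. All remainders thus have covariance $o(h^{-2\alpha})$, and their sums are $o(N^{1-\alpha})$ in $L^2$. It remains to put $R^N_u=N^{\alpha-1}R_{Nu}$. \qed

\subsection{The critical amplitude}

Take $d_i=2X_{i+1}-X_i-X_{i+2}$ and $w_i=X_{i+2}-X_i$ for $0\le i<n=N-1$. This corresponds to $\psi=1_{[0,1)}-1_{[1,2)}$. With $\hat v=n^{-1}\sum_{i<n}d_i^2$, define
\[
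S_2=\sum_{i<n/2}(d_i^2-\hat v),\qquad S_3=\sum_{i<n}w_i(d_i^2-\hat v),\qquad S_4=\sum_{i<n}(d_i^4-3\hat v^2),
\]
and the scale invariant statistic
\[
\mathcal S_N=\frac1{\sqrt n}\Big(\frac{|S_2|}{\hat v}+\frac{|S_3|}{\hat v^{3/2}}+\frac{|S_4|}{\hat v^2}\Big).
\]

\begin{prop}\label{PrTest}
If $X$ is a fBm of any index in $(0,1)$, the sequence $\mathcal S_N$ is tight. If $X$ is given by (\ref{model}) and $\Delta_N\to\infty$, then $\mathcal S_N\to\infty$ in probability.
\end{prop}
\pf Let $v=\E d_0^2$, $S_3^0=\sum w_i(d_i^2-v)$ and $S_4^0=\sum(d_i^4-6vd_i^2+3v^2)$. Then
\[
S_3=S_3^0-(\hat v-v)\sum w_i,\qquad S_4=S_4^0-3n(\hat v-v)^2,\qquad\sum w_i=O_P(N^H).
\]
Hence $S_j=S_j^0+o_P(\sqrt N)$ for $j=3,4$ whenever $\hat v-v=O_P(N^{-1/2})$.

For a fBm, $w_i$ and $d_i$ are uncorrelated. So $d_i^2-v$ and the summands of $S_3^0$ and $S_4^0$ are the Wick products $\wk{d_i^2}$, $\wk{w_id_i^2}$ and $\wk{d_i^4}$. Every term of their covariances at lag $h$ contains a factor $\E d_0d_h=O(h^{2H-4})$. Their sums are therefore $O_P(\sqrt N)$, which proves tightness.

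For the second claim, $\hat v=O_P(1)$, so it suffices that one of the $|S_j|/\sqrt N$ diverges. Passing to subsequences, we may assume that $t_N\to\infty$ or that $t_N$ is bounded. In the first case, by Proposition \ref{PrV}, $S_2/(t_N\sqrt N)$ converges in law to a positive multiple of $R_{1/2}-R_1/2$. This limit has no atom at $0$, by (\ref{CW}).

In the second case $\hat v-v=O_P(N^{-1/2})$, again by Proposition \ref{PrV}. If $q$ is odd, then $\eps^4\sqrt N\to\infty$. Moreover $\E S_4^0$ equals $n\eps^4$ times the fourth cumulant of $Z(\psi)$, which is positive. If $q$ is even, then $\eps^3\sqrt N\to\infty$, and the product formula gives, with $c>0$,
\[
\E S_3^0=n\eps^3\,\E\big[Z_2Z(\psi)^2\big]=c\,n\eps^3\int_0^2\langle\psi_z,\psi_z\rangle_{\beta/2}\,dz,\qquad\psi_z(x)=\psi(x)|x-z|^{-\beta/2}.
\]
The integral is positive, because the kernel $|x-x'|^{-\beta/2}$ is strictly positive definite. Thus $\|S_j^0\|_2/\sqrt N\to\infty$ for $j=4$ or $j=3$. These variables lie in the chaoses of order at most $4q$, and (\ref{CW}) ends the proof. \qed

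We can now state the main result. It follows from Theorem \ref{ThUp} and Proposition \ref{PrTest}, since $\Delta_N$ tends to $0$ or to $\infty$ exactly when $\eps_NN^\kappa$ does.

\begin{theorem}\label{ThMain}
Let $q\ge2$, $H\in(1/2,1)$, $\eps_N\in(0,1]$, and let $\kappa$ be given by (\ref{kappa}).
\begin{enumerate}
\item If $\eps_NN^\kappa\to\infty$, then $\TV(P_N,Q_N)\to1$, and the two laws are separated by $\mathcal S_N$.
\item If $\eps_NN^\kappa\to0$ and $(q,H)\ne(3,\frac58)$, then $\TV(P_N,Q_N)\to0$. For $(q,H)=(3,\frac58)$ the same holds if $\eps_NN^{1/8}(\log N)^{1/4}\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
For the Rosenblatt process the critical amplitude is $N^{-1/6}$ if $H\le5/6$ and $N^{-(2H-1)/4}$ if $H\ge5/6$. Under (LR), the component is detected while the third and fourth cumulants of $d_i$ are still negligible compared with $N^{-1/2}$. Within this regime $\kappa$ increases with $q$, so components of higher order are easier to detect.
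\end{remark}

\section{A noncentral limit theorem for the likelihood ratio}\label{SecLR}

For a smooth symmetric function $v$ on $[0,1]^2$, let $A_N[v]$ be the matrix with kernel
\[
N^{-1/2}\,|x-x'|^{-(\beta-\alpha)}\,v(x/N,x'/N).
\]
With $f_b$ as in (\ref{fb}), define $\gamma>0$ by
\begin{equation}\label{gamma}
\gamma^2=\frac{q^2}{4\pi}\int_{-\pi}^\pi\Big(\frac{f_{\beta-\alpha}}{f_\beta}\Big)^2d\lambda .
\end{equation}
It is finite because the integrand is of order $|\lambda|^{-2\alpha}$. We need a trace formula of Szeg\H o type (compare \cite{Dahlhaus}).

\begin{lemma}\label{LemSz}
As $N\to\infty$, $\|A_N[v]\|_{\op}\to0$ and
\[
\frac{q^2}2\big\langle A_N[v],A_N[v']\big\rangle\to\gamma^2\int_0^1v(u,u)\,v'(u,u)\,du .
\]
\end{lemma}
\pf Let $\vartheta$ be smooth, even, compactly supported and equal to $1$ on $[-1,1]$. For $\ell\ge1$, multiply the kernel by $\vartheta((x-x')/\ell)$ and call the result $A_N^\ell[v]$. By Lemma \ref{LemT}(d),
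\begin{equation}\label{tail}
\big|A_N[v]-A^\ell_N[v]\big|\le C_v\,\ell^{\alpha-1/2}\qquad\text{uniformly in }N.
\end{equation}
In the basis of cell indicators, $\sqrt NA_N^\ell[v]$ is a band matrix $M_v$ with entries $a^\ell(k-l)\,v(k/N,k/N)+O(1/N)$. Let $f^\ell$ be the trigonometric polynomial with coefficients $a^\ell$. The Gram matrix of this basis is the Toeplitz matrix $\Gamma=\mathcal T_N(f_\beta)$, whose inverse is bounded. Hence $\|A^\ell_N[v]\|_{\op}=O(N^{-1/2})$, and (\ref{tail}) gives the first claim. Also,
\[
\big\langle A^\ell_N[v],A^\ell_N[v']\big\rangle=N^{-1}\,\mathrm{tr}\big(\Gamma^{-1}M_v\Gamma^{-1}M_{v'}\big).
\]

By (\ref{CS}), the bounded matrix $\mathcal T_N(1/f_\beta)-\Gamma^{-1}$ is nonnegative. The entry $(\Gamma^{-1})_{kk}$ is the inverse of the conditional variance of the $k$th increment of $B$ given the other $N-1$. By Kolmogorov's interpolation formula it tends to $\frac1{2\pi}\int1/f_\beta$ when $k$ and $N-k$ tend to infinity. So the trace of $\mathcal T_N(1/f_\beta)-\Gamma^{-1}$ is $o(N)$, and we may replace $\Gamma^{-1}$ by $\mathcal T_N(1/f_\beta)$ above. Next we approximate the continuous function $1/f_\beta$ uniformly by trigonometric polynomials. All four matrices are then banded and the trace is a Riemann sum. We obtain
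\[
\big\langle A^\ell_N[v],A^\ell_N[v']\big\rangle\to\frac1{2\pi}\int_{-\pi}^\pi\Big(\frac{f^\ell}{f_\beta}\Big)^2d\lambda\,\int_0^1v(u,u)v'(u,u)\,du .
\]
Apply the same computation with $v=1$ to the difference of two truncations. By (\ref{tail}), $f^\ell/f_\beta$ is Cauchy in $L^2$ as $\ell\to\infty$. Its limit is $f_{\beta-\alpha}/f_\beta$, because $f^\ell\to f_{\beta-\alpha}$ in the sense of distributions and $f_\beta$ is continuous and positive away from $0$. We conclude by (\ref{tail}). \qed

\begin{theorem}\label{ThLR}
Assume {\rm (LR)} and $t_N\to t\in(0,\infty)$. Let $W$ be a standard Brownian motion on $[0,1]$, independent of the Rosenblatt process (\ref{Ros}), and let $\gamma$ be given by (\ref{gamma}). Then the law of $W+\gamma tR$ has a density $\Lambda$ with respect to that of $W$. Under $Q_N$, the likelihood ratio $\Lambda_N=dP_N/dQ_N$ converges in law to $\Lambda(W)$. In particular,
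\[
\TV(P_N,Q_N)\to\TV(W+\gamma tR,\,W)\in(0,1).
\]
\end{theorem}
\pf {\it Step 1: only the macroscopic scales matter.} Under (LR) we have $\alpha<1/4$ and $\eps^4\sqrt N\to0$, and also $\eps^3\sqrt N\to0$ when $q$ is even. Fix $\delta\in(0,1)$ and take $L=\delta N$ in Propositions \ref{PrEven} and \ref{PrOdd}. The last term of Proposition \ref{PrOdd} equals $\delta^{-\alpha/2}(\eps^6N^{1-\alpha})^{1/2}$. By (\ref{bij}) and (\ref{interp}),
\begin{equation}\label{macro}
\limsup_N\TV(P_N,P_N^{\delta N})\le Ct^2\delta^{1/2-2\alpha}.
\end{equation}

{\it Step 2: the conditional mean and covariance.} In this step constants may depend on $\delta$. Lemma \ref{LemT}(c) with $\ell=N$ gives $|K^1_L|=O_P(1)$. By the product formula, $K^2_L+K^1_L\otimes K^1_L=\E[Y\otimes Y|\cF_L]$ has the kernel
\[
\sum_{i=0}^q\nu_i\,|x-x'|^{-i\alpha}\;\wk{m_L(x)^{q-i}m_L(x')^{q-i}} .
\]
The term $i=q$ is $\Id$. The term $i=q-1$ is $qN^{1/2-\alpha}A_N[v]$, where $v(u,u')=N^\alpha\,\wk{m_L(Nu)m_L(Nu')}$. The random function $v$ has the law of $\wk{m_\delta(u)m_\delta(u')}$, which does not depend on $N$. The other terms satisfy Lemma \ref{LemT}(d) with $b=\beta-2\alpha$ and $M=O_P(N^{-2\alpha})$, so their norm is $O_P(N^{1/2-2\alpha})$. Consequently
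\[
|\eps K^1_L|\to0,\qquad\Big|\frac{\Id+\eps^2K_L^2}{1+\eps^2}-\Id-qtA_N[v]\Big|\to0\qquad\text{in probability}.
\]
Divide the observations by $\sqrt{1+\eps^2}$, so that $Q_N=\cN(0,\Id)$. Let $A=qtA_N[v]$ if this matrix has operator norm at most $1/2$, and $A=0$ otherwise. Let $\mathcal L_N(v)$ be the density of $\cN(0,\Id+A)$ with respect to $Q_N$, and let $\Lambda_N^\delta$ be its average over $v$. By (\ref{GG}), Lemma \ref{LemSz} and (\ref{macro}),
\begin{equation}\label{L1}
\limsup_N\E_{Q_N}|\Lambda_N-\Lambda_N^\delta|\le Ct^2\delta^{1/2-2\alpha}.
\end{equation}

{\it Step 3: the limit for fixed $\delta$.} Let $G$ have law $Q_N$. For fixed $v$, the norm $|A|$ is bounded and $\|A\|_{\op}\to0$. Diagonalizing $A$ gives
\[
\log\mathcal L_N(v)=\tfrac12\big(\langle AG,G\rangle-\mathrm{tr}A\big)-\tfrac14|A|^2+o_P(1).
\]
By Lindeberg's theorem and Lemma \ref{LemSz}, $\mathcal L_N(v)$ converges in law, jointly for finitely many $v$, to
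\[
\mathcal L(v)=\exp\Big(\gamma t\int_0^1v(u,u)\,dW_u-\frac{\gamma^2t^2}2\int_0^1v(u,u)^2du\Big).
\]
Now let $v_1,\dots,v_k$ be independent copies of the random $v$, independent of $G$. The variables $\mathcal L_N(v_1)$ are nonnegative with mean one, and so is their limit. They are therefore uniformly integrable. Truncation at a level $M$ gives
\[
\E\Big|\frac1k\sum_{i\le k}\mathcal L_N(v_i)-\Lambda_N^\delta\Big|\le\frac M{\sqrt k}+2\,\E\big(\mathcal L_N(v_1)-M\big)_+ ,
\]
and the same bound holds for $\mathcal L$. It follows that $\Lambda_N^\delta$ converges in law to the average $\Lambda^\delta$ of $\mathcal L(v)$ over $v$, jointly for finitely many $\delta$. By the Cameron--Martin formula, $\Lambda^\delta$ is the density of the law of $W+\gamma t\int_0^\cdot\wk{m_\delta(u)^2}\,du$.

{\it Step 4: the limit $\delta\to0$.} By (\ref{L1}) and Fatou's lemma, $\Lambda^\delta$ is Cauchy in $L^1$. Let $\Lambda$ be its limit. Since $\int_0^u\wk{m_\delta^2}=\E[R_u|\cF_\delta]\to R_u$, it is the density of the law of $W+\gamma tR$. Using (\ref{L1}) again, $\Lambda_N$ converges in law to $\Lambda(W)$. Hence $\TV(P_N,Q_N)=\E_{Q_N}(1-\Lambda_N)_+$ converges to $\TV(W+\gamma tR,W)$. This is less than $1$ by absolute continuity, and positive because the variances differ. \qed

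\begin{remark}\rm
The index $1-\alpha$ of $R$ exceeds $3/4$ here. The absolute continuity in Theorem \ref{ThLR} may be compared with Cheridito's theorem \cite{Cheridito}, by which a Brownian motion plus an independent fBm of index larger than $3/4$ is equivalent to a Brownian motion.
\end{remark}

\section{Applications}\label{Appli}

Theorem \ref{ThUp} transfers all inference for the fBm to the process (\ref{model}). For $(q,H)\ne(3,\frac58)$, a confidence interval for $H$ that is valid for the fBm with unknown scale (see for example \cite{BC}) loses at most $C\Delta_N$ of its coverage. When $\Delta_N\to0$, every scale invariant estimator of $H$, such as the Gaussian maximum likelihood estimator \cite{Dahlhaus}, keeps the limit law it has for the fBm. Under (LR), the wavelet variation alone decides whether such a transfer is possible for all statistics.

\begin{cor}
Assume {\rm (LR)}, and let $\psi$ be any filter. The following are equivalent:
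\begin{enumerate}
\item $V_N(1)$ converges in law to a normal distribution;
\item $t_N\to0$;
\item $\TV(P_N,Q_N)\to0$.
\end{enumerate}
\end{cor}
\pf Under (LR), $t_N=(\eps_NN^\kappa)^2$. If $t_N\to0$, then 1 follows from Proposition \ref{PrV} and 3 from Theorem \ref{ThMain}. Otherwise $t_N\to t\in(0,\infty]$ along a subsequence. If $t=\infty$, then $V_N(1)$ is not tight and the distance tends to $1$. If $t<\infty$, then $V_N(1)$ converges to $W_1+\gamma_\psi tR_1$, which has a positive fourth cumulant, and the distance has a positive limit by Theorem \ref{ThLR}. \qed

At the critical amplitude, the wavelet variation also approaches the optimal constant.

\begin{cor}
Assume {\rm (LR)} and $t_N\to t\in(0,\infty)$. For every $\eta>0$ there are a filter $\psi$ and a randomized test of $Q_N$ against $P_N$, based on finitely many values of $V_N$, whose limiting sum of errors is within $\eta$ of the optimal one.
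\end{cor}
\pf Choose a continuous function $\varphi$ of finitely many values of a path, with $0\le\varphi\le1$, such that
\[
\E\varphi(W+\gamma tR)-\E\varphi(W)\ge\TV(W+\gamma tR,W)-\eta/2 .
\]
By Proposition \ref{PrV}, $\E_{P_N}\varphi(V_N)-\E_{Q_N}\varphi(V_N)$ converges to the left-hand side with $\gamma_\psi$ in place of $\gamma$. That expression is continuous in $\gamma_\psi$. By Theorem \ref{ThLR}, it is enough to find filters with $\gamma_\psi\to\gamma$. In $L^2([-\pi,\pi],d\lambda/2\pi)$, Parseval's identity gives
\[
\gamma_\psi=\frac q{\sqrt2}\;\frac{\big\langle|\hat\psi|^2f_\beta,\,f_{\beta-\alpha}/f_\beta\big\rangle}{\big\||\hat\psi|^2f_\beta\big\|},\qquad\gamma=\frac q{\sqrt2}\,\big\|f_{\beta-\alpha}/f_\beta\big\| .
\]
Approximate $f_{\beta-\alpha}/f_\beta$ in $L^2$ by an even continuous function $h\ge0$ that vanishes near $0$. Take $\hat\psi=(1-e^{i\lambda})p$, up to a shift, where $p$ is a cosine polynomial uniformly close to $|1-e^{i\lambda}|^{-1}(h/f_\beta)^{1/2}$. Since $|1-e^{i\lambda}|^2f_\beta$ is bounded, $|\hat\psi|^2f_\beta$ is uniformly close to $h$. \qed

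\end{document}
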